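\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\algname}[1]{\textsf{#1}}

\begin{document}
\title{\textbf{Distributed Convex Finite Sums}\\ \textbf{at the Communication Cost of Averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression is meant to reduce the number of bits sent during distributed training, but most guarantees bound the number of iterations and grow polynomially with the condition number. Danilova and Gorbunov (2022) \cite{DG} gave such guarantees for methods that combine absolute compression, error compensation, importance sampling and variance reduction. We show that these four tools, applied in an adaptively learned geometry, remove the condition number from the communication cost. Suppose that $n$ workers hold convex losses in $d$ variables and that each loss depends on at most $q$ variables. Our method finds an $\varepsilon$-solution after the workers have sent $\tO((n+q)d)$ bits in total, with nearly linear dependence on $\log(1/\varepsilon)$. It needs no smoothness, strong convexity or similarity of the data, and the bound does not depend on the number of samples. At high accuracy and for $q\le n$, no protocol can improve it by more than a factor $\cO(\log d+\log\log(1/\varepsilon))$, even on the problem of averaging $n$ vectors. When $n$ exceeds a polynomial in $d$ and $\log(1/\varepsilon)$, sparsity is unnecessary and the gap disappears: the high-accuracy bit complexity of general distributed convex optimization is $\Theta(nd\log(1/\varepsilon))$.
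\end{abstract}

\section{Introduction}
When a training set is spread over many devices, the cost of fitting a model is often set by the network. Each gradient has $d$ entries, and an ill-conditioned problem needs many gradients from every device. The usual remedy is to compress the messages and carry the compression error over to later ones, a technique called \emph{error compensation} \cite{Seide,Stich,GKMR}.

Sahu et al.\ \cite{Sahu} argued for \emph{absolute} compressors, whose error is bounded by a constant for every input. Hard thresholding and rounding are the main examples. Danilova and Gorbunov \cite{DG} added arbitrary sampling and variance reduction. They compare methods experimentally by the number of bits sent, and two of their three datasets have sparse samples. Their theorems, however, count iterations. Since the length of a thresholded message depends on the trajectory, the total communication is left undetermined.

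The known bounds on total communication are of three kinds. For smooth problems with condition number $\kappa$, accelerated methods with unbiased compression \cite{ADIANA,HHY} send at best $\tO(nd+d\sqrt{n\kappa})$ bits. Rare features improve the guarantees of error feedback \cite{RGB}, but these remain polynomial in the smoothness constants. Cutting-plane methods avoid $\kappa$ at the price of $\tO(nd^2)$ bits \cite{TL,Ghadiri}. They benefit from sparse \emph{constraints} \cite{Blikstad}, but not directly from sparse \emph{losses}, because the gradient of a sum is dense. Finally, better bounds exist for special losses, such as least squares and linear programs \cite{VWW,Ghadiri,GJ}.

The classical lower bound is only $\Omega(nd\log(1/\varepsilon))$ \cite{TL,KA}, which is the cost of averaging one vector per worker. We ask whether an arbitrary convex model can be trained on sparse data at about this cost, and we show that it can.

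\subsection{Main Contributions}
\begin{itemize}
\item[$\diamond$] \textbf{Variance reduction without smoothness.} We replace the second-moment assumption of \cite{GKMR,DG} by a one-sided first-moment condition that follows from convexity alone. Under this condition, a stochastic exponential weights method converges linearly at a rate that depends only on $d$ (Theorem~\ref{thm:unified}).

\item[$\diamond$] \textbf{Few transmitted samples.} With adaptive importance sampling, any convex finite sum is minimized using $\cO(d\log(d/\varepsilon))$ single-sample messages from all workers together and $\cO(\log(d/\varepsilon))$ dense vectors from each worker (Theorem~\ref{thm:samples}).

\item[$\diamond$] \textbf{Bit complexity free of the condition number.} Error-compensated rounding of the dense vectors gives a total of $\tO((n+q)d)$ bits, nearly linear in $\log(1/\varepsilon)$ (Theorem~\ref{thm:main}). This improves the $\tO(nd^2)$ bound of \cite{Ghadiri} by a factor $\min\{d,nd/q\}$, up to logarithms.

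\item[$\diamond$] \textbf{Optimality among all protocols.} At high accuracy, our bound is optimal up to one logarithmic factor when $q\le n$. With sufficiently many workers it is optimal up to a constant, for all convex losses (Corollary~\ref{cor:tight}).
\end{itemize}

\subsection{Preliminaries}
\noindent\textbf{Problem.} We consider
\begin{equation}
\min_{x\in X}\Big\{f(x)=\tfrac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i(x)=\tfrac1m\sum_{j=1}^m f_{ij}(x),\qquad X=[-1,1]^d. \label{eq:problem}
\end{equation}
Each $f_{ij}$ is convex and depends on a set $J_{ij}$ of at most $q$ coordinates, where $1\le q\le d$. Only worker $i$ knows $f_{ij}$ and $J_{ij}$. We fix measurable subgradients $\nabla f_{ij}(x)$ supported on $J_{ij}$, write $\nabla f(x)$ for their average, and assume that for a known $G>0$
\begin{equation}
\tfrac1m\sum_{j=1}^m\|\nabla f_{ij}(x)\|_1\le G\qquad\text{for all }i\in[n],\ x\in X. \label{eq:G}
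\end{equation}
Let $x^*$ be a minimizer. An $\varepsilon$-solution is a point $x\in X$ with $f(x)-f(x^*)\le\varepsilon$, where $0<\varepsilon\le G$. The constant $G$ enters our complexity bounds only through a logarithm.

Taking $m=1$ and $q=d$ gives arbitrary convex Lipschitz functions $f_i$. Separable regularizers are sums of terms with $q=1$. For example, logistic regression with feature vectors $a_{ij}$, regularizer $\tfrac{l_2}{2}\|x\|^2$ and $\|x^*\|_\infty\le R_0$ takes the form \eqref{eq:problem} after rescaling, with $G=R_0\max_{ij}\|a_{ij}\|_1+l_2dR_0^2$. The \texttt{a9a} experiment of \cite{DG} has $d=123$, $q=14$ and $n=20$.

\smallskip
\noindent\textbf{Communication.} We count the bits that the workers send to the server. This is the measure used in the experiments of \cite{DG} and in the blackboard model of \cite{Ghadiri}. A worker who is addressed must answer, so silence carries no information. Local computation is not counted.

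\smallskip
\noindent\textbf{Compression.} An operator $\cC$ is an absolute compressor if $\EE\|\cC(z)-z\|^2\le\Delta^2$ for some $\Delta$ and all $z$ \cite{Sahu,DG}. We use only one such operator, \emph{stochastic rounding} \cite{Gupta}. It sends each entry independently to one of the two neighboring integers so that
\begin{equation}
\EE[\cC(z)]=z,\qquad \|\cC(z)-z\|_\infty\le1. \label{eq:round}
\end{equation}
An integer $t$ is transmitted by a prefix code of length $\cO(\log(2+|t|))$.

\smallskip
\noindent\textbf{Geometry.} We write $\|z\|_M^2=z^\top Mz$ and $[t]_+=\max\{t,0\}$. Let $c\ge1$ be the universal constant of Lemma~\ref{lem:moments}, and fix the \emph{threshold} $\eta=1/(160c^3)$.
\begin{definition}\label{def:pair}
Let $\pi$ be a log-concave distribution on a convex body, with mean $\bar x_\pi$ and covariance $\mathrm{Cov}(\pi)\succ0$. A pair $(x,\Sigma)$ is \emph{accurate} for $\pi$ if $x$ belongs to the body, $\tfrac12\Sigma\preceq\mathrm{Cov}(\pi)\preceq2\Sigma$, and $\|x-\bar x_\pi\|_{\Sigma^{-1}}\le\eta$.
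\end{definition}
\noindent The exact moments form an accurate pair. Such pairs can also be estimated by log-concave sampling \cite{LV}; we take them as given. Given the pair $(x^k,\Sigma_k)$ of iteration $k$, we measure an affine function $a$ by
\[
\|a\|_k=\big(a(x^k)^2+\|\nabla a\|_{\Sigma_k}^2\big)^{1/2}.
\]

\noindent\textbf{Paper organization.} Section~\ref{sec:unified} analyzes a general template. Section~\ref{sec:sampling} specifies its sparse messages, and Section~\ref{sec:ec} specifies the dense ones and states the main theorem. Section~\ref{sec:lower} gives the lower bound. All proofs are in the Appendix.

\begin{algorithm}[t]
\caption{Exponential weights with one-sided penalties}\label{alg:ew}
\begin{algorithmic}[1]
\Require number of epochs $S\ge2$
\State Set $B=d^2S/\eta$, $K=\lceil202\,dS/\eta^2\rceil$, $\Gamma_s=2^s/G$, $X_0=X$, $\pi_0$ uniform on $X$, and $k=0$
\For{$s=0,\ldots,S-1$}
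\State Set $k_s=k$ and the stepsize budget $b_k=\Gamma_s$
\While{$b_k>0$}
\State Server broadcasts an accurate pair $(x^k,\Sigma_k)$ for $\pi_k$
\State Set $X_{k+1}=\{x\in X_k:\|x-x^k\|_{\Sigma_k^{-1}}\le B\}$ and choose $\gamma_k\in(0,b_k]$
\State Server obtains a random affine function $v^k$ and a sign $\theta_k=\pm1$ with $\theta_kv^k(x^k)\ge0$
\State Set $p^k=[\theta_kv^k]_+$ and $\pi_{k+1}(x)\propto\pi_k(x)\exp\big(-v^k(x)-\tfrac14p^k(x)\big)$ on $X_{k+1}$
\State Set $b_{k+1}=b_k-\gamma_k$ and $k\gets k+1$; if $k=K$, leave both loops
\EndWhile
\EndFor
\State \Return $\overline x=\sum_{t<k}\gamma_tx^t\big/\sum_{t<k}\gamma_t$
\end{algorithmic}
\end{algorithm}

\section{Unified Analysis}\label{sec:unified}
In Algorithm~\ref{alg:ew}, the server keeps a distribution over candidate solutions and queries its center.\footnote{Querying the center goes back to the center-of-gravity method; see \cite{NY,BV}. Exponential weights on a convex body were analyzed through log-concavity in \cite{BE}, and truncated to a covariance ellipsoid in \cite{Ito}. Doubling epochs appear in \cite{AZY}.} The function $v^k+\tfrac14p^k$ is convex, so every $\pi_k$ is log-concave on the convex body $X_k$. Let $I_s$ be the set of iterations of epoch $s$, and put
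\begin{equation}
\ell^k(u)=f(x^k)+\langle\nabla f(x^k),u-x^k\rangle,\quad h^0(u)=f(0)+\langle\nabla f(0),u\rangle,\quad h^{s+1}=\tfrac1{\Gamma_s}\sum_{k\in I_s}\gamma_k\ell^k. \label{eq:h}
\end{equation}
Each $h^s$ is an affine minorant of $f$. The gap $\sigma_s=f-h^s\ge0$ plays the role of the sequence $\sigma_k^2$ in \cite[Assumption~2.1]{DG}. We write $\EE_k$ and $\PP_k$ for conditioning on everything that precedes the draw of $(v^k,\theta_k)$, and set $\chi_k=\PP_k\{v^k\ne0\}$.

\begin{assumption}[Key Assumption]\label{as:key}
For all $k$, either $v^k=0$ or $\eta/2\le\|v^k\|_k\le2\eta$. If $\gamma_k<b_k$, then $\chi_k\ge1/8$. Moreover, there are random variables $D_s\ge0$, determined at the start of epoch $s$, such that for all $k\in I_s$ and $u\in X_{k+1}$
\begin{align}
\EE_k\big[v^k(u)-v^k(x^k)\big]&\le\gamma_k\langle\nabla f(x^k),u-x^k\rangle+\gamma_kD_s+2\eta^2\chi_k, \label{eq:A1}\\
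\EE_k\big[p^k(u)\big]&\le\gamma_k\big(f(x^k)-f(x^*)+2\sigma_s(u)+D_s\big)+\eta^2\chi_k. \label{eq:A2}
\end{align}
We set $D_s=0$ if epoch $s$ is never reached.
\end{assumption}

Inequality \eqref{eq:A1} says that $\nabla v^k$ acts like a nearly unbiased gradient step. Inequality \eqref{eq:A2} replaces the usual bound on its second moment. It has the familiar three terms, namely suboptimality, reducible variance and residual error, but no smoothness constant. The terms with $\eta^2$ leave room for rounding. We prove the following in Appendix~\ref{app:unified}.

\begin{theorem}\label{thm:unified}
Let Assumption~\ref{as:key} hold with $\EE[\Gamma_sD_s]\le1$ for all $s$. Then Algorithm~\ref{alg:ew} makes at most $K=\cO(dS)$ iterations and, with probability at least $9/10$,
\[
f(\overline x)-f(x^*)\le134\,dSG\,2^{-S}.
\]
\end{theorem}
\noindent Since $S2^{-S/2}\le2$, we obtain a complexity bound.
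\begin{corollary}\label{cor:S}
Under the assumptions of Theorem~\ref{thm:unified}, $\overline x$ is an $\varepsilon$-solution with probability at least $9/10$ for
\begin{equation}
S=\big\lceil2\log_2(300\,dG/\varepsilon)\big\rceil. \label{eq:S}
\end{equation}
\end{corollary}

The penalty $p^k$ is what makes the rate linear. The noise in a message of size $\eta$ raises the relative entropy from a neighborhood of $x^*$ to $\pi_k$ by $\cO(\eta^2)$. The penalty removes weight $\Omega(\eta)$ from $\pi_k$, which outweighs the noise, and \eqref{eq:A2} limits the weight that it removes near $x^*$. Hence every message makes constant progress in a suitable potential, however noisy it is.

\section{Absolute Compression and Adaptive Sampling}\label{sec:sampling}
Worker $i$ keeps an affine minorant $h_{ij}^s$ of each of its losses. It is defined by \eqref{eq:h} with $f_{ij}$ in place of $f$, and $\ell_{ij}^k$ denotes the corresponding tangent at $x^k$. During epoch $s$ the server holds a fixed estimate $\hat g^s$ of $\nabla h^s$. At iteration $k\in I_s$ define
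\[
a_{ij}^k=\ell_{ij}^k-h_{ij}^s,\qquad r_i^k=\tfrac1m\sum_{j=1}^m\|a_{ij}^k\|_k,\qquad a_0^k(u)=\langle\hat g^s,u-x^k\rangle,\qquad r_0^k=\|a_0^k\|_k.
\]
This is the \algname{SVRG} decomposition \cite{JZ}, with averaged tangents as control variates. (Per-sample lower models are also used in \cite{Mairal}.) Convexity gives the two facts on which the method rests:
\begin{equation}
a_{ij}^k(x^k)\ge0,\qquad [a_{ij}^k(u)]_+\le f_{ij}(u)-h_{ij}^s(u)\quad\text{for all }u\in X. \label{eq:convex}
\end{equation}

\noindent\textbf{Stepsize.} Let $\gamma_k$ be the largest $\gamma\in\{b_k,b_k/2,b_k/4,\ldots\}$ with
\begin{equation}
\gamma r_0^k\le\eta/2\qquad\text{and}\qquad\sum_{i=1}^n\lceil4\gamma r_i^k/\eta\rceil\le2n. \label{eq:test}
\end{equation}
The server learns $\gamma_k$ and the integers $c_i=\lceil4\gamma_kr_i^k/\eta\rceil$ by the polling procedure of Lemma~\ref{lem:poll}.

\smallskip
\noindent\textbf{Sampling.} The server chooses among mutually exclusive options. It selects $a_0^k$ with probability $\gamma_kr_0^k/\eta$, calls worker $i$ with probability $c_i/(4n)$, and otherwise does nothing. A worker who is called selects $a_{ij}^k$ with probability $4\gamma_k\|a_{ij}^k\|_k/(\eta mc_i)$ and otherwise declines. If a function $a$ is selected, put $\tilde v^k=\eta a/\|a\|_k$. If none is, put $v^k=\tilde v^k=0$ and $\theta_k=1$. Thus the size of each sample's contribution to the step is randomly rounded to $0$ or to the threshold $\eta$.

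\smallskip
\noindent\textbf{Message.} If $a_0^k$ is selected, then $v^k=\tilde v^k$, $\theta_k=-1$, and nothing is sent. If $a_{ij}^k$ is selected, then $\theta_k=1$. Write $J=J_{ij}$. On affine functions of the coordinates in $J$, the map
\[
\Phi(a)=\big(a(x^k),\ [\Sigma_k]_{JJ}^{1/2}[\nabla a]_J\big)\in\R^{|J|+1}
\]
is a linear isometry from $\|\cdot\|_k$ onto Euclidean space. The worker sends $J$ and
\begin{equation}
z=\cC\big(\Phi(\tilde v^k)/\omega\big),\qquad\text{where }\omega=\eta^2/(2B\sqrt{q+1}), \label{eq:message}
\end{equation}
and the server sets $v^k=\Phi^{-1}(\omega z)$.

\begin{proposition}\label{prop:sampling}
For any choice of the vectors $\hat g^s$, these rules satisfy Assumption~\ref{as:key} with
\[
D_s=\max_{x,y\in X_{k_s}}\langle\nabla h^s-\hat g^s,x-y\rangle.
\]
In one iteration, all workers together send $\cO\big(n+\log(2n)\log S+q\log(dS)\big)$ bits in expectation.
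\end{proposition}

Put $h_i^s=\tfrac1m\sum_jh_{ij}^s$. If each worker sends $\nabla h_i^s$ exactly at the start of epoch $s$, then $D_s=0$, and Corollary~\ref{cor:S} gives the following.

\begin{theorem}\label{thm:samples}
Let $S$ be given by \eqref{eq:S}. With probability at least $9/10$, an $\varepsilon$-solution of \eqref{eq:problem} is found after $\cO(dS)$ iterations. Apart from polling, the workers send at most one $q$-sparse affine function per iteration in total, and at most $S$ dense vectors each.
\end{theorem}

In \cite{DG} the sampling distribution is fixed, and its quality enters the rate through the expected smoothness constant. Here it changes with $\pi_k$, and no such constant remains. Nor does compression increase the order of the worst-case number of iterations for small $\varepsilon$: even for $n=m=1$ and $q=d$, first-order methods need $\Omega(d\log(G/\varepsilon))$ of them \cite{NY,BGP}.

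Importance scores defined by a log-concave distribution were used by Jambulapati, Lee, Liu and Sidford to sparsify sums of norms \cite{JLLS1}. Their later work \cite{JLLS2} is the closest to Theorem~\ref{thm:samples}. It reaches high accuracy through repeated subsamples of size $\tO(d)$, but it needs symmetry and growth conditions, as in $\ell_p$ regression. It also shows that sums of asymmetric convex losses may admit no small sparsifier. Our proof avoids this obstacle because it never approximates $f$ uniformly. It uses \eqref{eq:A1} and \eqref{eq:A2} only on average over one fixed neighborhood of $x^*$.

\section{Error Compensation and Variance Reduction}\label{sec:ec}
It remains to compress the dense vectors. Rounding each of them to the final accuracy would cost $\cO(dS^2)$ bits per worker. The classical alternative is to send differences on a shrinking grid \cite{TL,KA}, but for nonsmooth losses the differences need not shrink in any fixed norm. They do shrink in the norm defined by $P_s^{-1}$, where
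\[
P_s=I+\sum_{k<k_s}\Sigma_k^{-1}.
\]
We therefore apply the error compensation step of \cite[Algorithm~1]{DG} in this norm. Put $e_i^0=0$, $\nabla h_i^{-1}=0$, $\hat g^{-1}=0$ and $\lambda_s=\sqrt n/(2B\sqrt{dK}\,\Gamma_s)$. At the start of epoch $s$, worker $i$ forms $g_i^s=\nabla h_i^s-\nabla h_i^{s-1}$ and sends the integer vector $z_i^s$, and both sides update:
\begin{align}
z_i^s&=\cC\big(\lambda_s^{-1}P_s^{-1/2}(e_i^s+g_i^s)\big),& w_i^s&=\lambda_sP_s^{1/2}z_i^s, \label{eq:ec1}\\
e_i^{s+1}&=e_i^s+g_i^s-w_i^s,& \hat g^s&=\hat g^{s-1}+\tfrac1n\sum_{i=1}^nw_i^s. \label{eq:ec2}
\end{align}
We call Algorithm~\ref{alg:ew} with the rules of Section~\ref{sec:sampling} and \eqref{eq:ec1}--\eqref{eq:ec2} \emph{Error-Compensated Exponential Weights} (\algname{EC-EW}).

\begin{proposition}\label{prop:ec}
For \algname{EC-EW}, $\EE[\Gamma_sD_s]\le1$ for every $s$. The vectors $z_1^s,\ldots,z_n^s$ together take $\cO\big(nd\log(2+d^7S^5/n)\big)$ bits.
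\end{proposition}

Combining the two propositions with Corollary~\ref{cor:S} yields our main result.

\begin{theorem}\label{thm:main}
For every instance of \eqref{eq:problem}--\eqref{eq:G}, \algname{EC-EW} with $S=\lceil2\log_2(300\,dG/\varepsilon)\rceil$ returns an $\varepsilon$-solution with probability at least $9/10$. The expected total number of bits sent by the workers is
\begin{equation}
\cO\Big(ndS\log\big(2+\tfrac{d^7S^5}{n}\big)+qdS\log(dS)\Big). \label{eq:main}
\end{equation}
In particular, it is always $\cO\big((n+q)\,dS\log(dS)\big)$, and it is $\cO(ndS)$ when $n\ge d^7S^5$. All hidden constants are universal.
\end{theorem}

Consider first sparse data with $q\le n$. The average worker then sends $\tO(d)$ bits during the whole run.\footnote{If exact moments are used, each worker can reconstruct $\pi_k$ from the stepsizes, the selected functions and the sums $\sum_iz_i^s$. The server then needs to send only $\tO(dq)$ bits to each worker, including the polling.} This compares with $\tO(d+d\sqrt{\kappa/n})$ for accelerated methods with unbiased compression \cite{ADIANA,HHY}. The matching lower bound of \cite{HHY} does not apply to \algname{EC-EW}, since it concerns worst-case compressors of local gradients.

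Among bounds free of $\kappa$, the best one we know for general convex losses is \cite[Theorem~1.13]{Ghadiri}. It gives $\tO(\sum_id_i^2)$ bits, where $f_i$ depends on $d_i$ coordinates. This is $\tO(nd^2)$ once every worker sees a constant fraction of the features, and applying it sample by sample gives $\tO(nmq^2)$. Even for dense data, \eqref{eq:main} is $\tO(nd+d^2)$, a bound that \cite{Ghadiri} obtains at high accuracy for least squares (counting both directions). For two workers, \cite{GJ} solves linear programs with $q$-sparse rows and two-sided constraints with $\tO(d^{3/2}q)$ bits; see also \cite{BSW}. The duals of these programs are sums of piecewise linear losses, for which \eqref{eq:main} is $\tO(dq)$. Finally, for $n=2$ and $q=d$, Theorem~\ref{thm:main} reduces the quadratic dependence on $\log(1/\varepsilon)$ in the cutting-plane protocol of \cite{TL} to a nearly linear one.

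\section{Lower Bound}\label{sec:lower}
Bounds of the following form are known for two parties \cite{TL} and for point-to-point networks \cite{KA}. We give a short proof for our model, in which broadcasts are free.

\begin{proposition}\label{prop:lower}
Consider the instances with $m=d$, $q=1$ and $f_{ij}(x)=\tfrac G4([x]_j-[y_i]_j)^2$, where $y_i\in[0,1]^d$. Suppose that a randomized protocol always uses at most $N$ bits and finds an $\varepsilon$-solution of each such instance with probability at least $3/4$. Then
\[
N\ge\tfrac{nd}2\log_2\tfrac{G}{5000\,n^2\varepsilon}.
\]
\end{proposition}

\begin{corollary}\label{cor:tight}
Let $\varepsilon\le G/(5000\,n^2d)^2$, and let $S$ be given by \eqref{eq:S}. Let $N^*$ be the optimal worst-case expected number of bits for solving \eqref{eq:problem}--\eqref{eq:G} to accuracy $\varepsilon$ with probability $9/10$.
\begin{enumerate}
\item If $q\le n$, then $N^*=\Omega(ndS)$ and $N^*=\cO(ndS\log(dS))$.
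\item If $n\ge d^7S^5$, then $N^*=\Theta\big(nd\log(G/\varepsilon)\big)$ for every $q\le d$.
\end{enumerate}
\end{corollary}

The instances of Proposition~\ref{prop:lower} have condition number one, and their solution is the average of $y_1,\ldots,y_n$. In both regimes, therefore, the hardest convex problems cost about as much communication as averaging.

These results have limits. We do not prove that the term $qd$ is necessary when $q\gg n$, or that the factor $\log(dS)$ is necessary for small $n$. The guarantees concern \algname{EC-EW} and say nothing about the unmodified methods of \cite{DG}. Also, \algname{EC-EW} is computationally heavy: every iteration requires a pass over the local data, sequential polling, and the moments of a log-concave distribution. Its constants are large, and we make no claim about its practical speed.

\appendix
\section{Missing Proofs from Section~\ref{sec:unified}}\label{app:unified}
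We compare $\pi_k$ with the uniform distribution $\pi_*$ on the cube $U=(1-\delta)x^*+\delta X\subseteq X$, where $\delta=2^{-S-1}$. Write $\KL_k=\int\ln(d\pi_*/d\pi_k)\,d\pi_*\ge0$. By \eqref{eq:G},
\begin{equation}
\KL_0=d(S+1)\ln2,\qquad f(u)\le f(x^*)+2G\delta\ \text{ on }U,\qquad\sigma_0(u)\le2G\ \text{ on }X. \label{eq:init}
\end{equation}
The first lemma quantifies the gain from one message. The second shows that truncation does not cut into $U$.

\begin{lemma}\label{lem:gain}
Let $v$ be affine with $\eta/2\le\|v\|_k\le2\eta$, let $\theta=\pm1$ satisfy $\theta v(x^k)\ge0$, and put $\phi=v+\tfrac14[\theta v]_+$. Then
\[
\ln\int e^{-\phi}\,d\pi_k\le-v(x^k)-5\eta^2.
\]
\end{lemma}
\begin{proof}
All integrals are with respect to $\pi_k$. By Definition~\ref{def:pair}, $|\int v-v(x^k)|\le\eta\|v\|_k$. Together with Lemma~\ref{lem:moments}, this gives
\[
\int[\theta v]_+=\tfrac12\int|v|+\tfrac12\int\theta v\ge\tfrac12\big(\tfrac1c-\eta\big)\|v\|_k,\qquad\int\phi\ge v(x^k)+\big(\tfrac1{8c}-\tfrac98\eta\big)\|v\|_k.
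\]
Let $F(y)=e^y-1-y$. Its power series shows that $F(-y)\le F(|y|)$ for all $y$, and that $F(ty)\le t^2F(y)$ for $y\ge0$ and $t\in[0,1]$. Take $t=2c\|v\|_k\le1$. Since $|\phi|\le2|v|$, Lemma~\ref{lem:moments} yields
\[
\int F(-\phi)\le t^2\int F\Big(\tfrac{|v|}{c\|v\|_k}\Big)\le t^2\le8c^2\eta\|v\|_k.
\]
Using $\ln y\le y-1$, we get
\[
\ln\int e^{-\phi}\le-\int\phi+\int F(-\phi)\le-v(x^k)-\big(\tfrac1{8c}-10c^2\eta\big)\|v\|_k=-v(x^k)-\tfrac{\|v\|_k}{16c}.
\]
Finally, $\|v\|_k/(16c)\ge\eta/(32c)=5c^2\eta^2\ge5\eta^2$.
\end{proof}

\begin{lemma}\label{lem:inside}
If $\KL_k\le50dS$, then $U\subseteq X_{k+1}$.
\end{lemma}
\begin{proof}
Since $\KL_k$ is finite and $X_k$ is closed, $U\subseteq X_k$. Let $a(u)=\langle w,u-x^k\rangle$ with $\|w\|_{\Sigma_k}=1$, so that $\|a\|_k=1$. The variational inequality $\int g\,d\pi_*\le\KL_k+\ln\int e^g\,d\pi_k$ with $g=|a|/c$, together with Lemma~\ref{lem:moments}, gives $\int|a|\,d\pi_*\le51c\,dS$.

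Let $\bar u$ be the center of $U$. Jensen's inequality gives $|a(\bar u)|\le\int|a|\,d\pi_*$. Reflecting the $j$-th coordinate about $\bar u$ and using the triangle inequality gives $\tfrac\delta2|[w]_j|\le\int|a|\,d\pi_*$. Therefore
\[
\max_U|a|\le|a(\bar u)|+\delta\|w\|_1\le(2d+1)\cdot51c\,dS\le153c\,d^2S\le B.
\]
Maximizing over $w$ shows that $\|u-x^k\|_{\Sigma_k^{-1}}\le B$ on $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unified}}
As in \cite{GKMR,DG}, the potential is a distance term plus a variance term. Put $\bar\sigma_s=\int\sigma_s\,d\pi_*$ and $\beta_k=\int(f-\ell^k)\,d\pi_*$. Both are nonnegative. In epoch $s$ define
\[
T_k=\KL_k+\tfrac12b_k\bar\sigma_s+\sum_{t=k_s}^{k-1}\gamma_t\beta_t.
\]
When the budget of epoch $s$ reaches zero, \eqref{eq:h} shows that this equals $\KL_k+\Gamma_s\bar\sigma_{s+1}=\KL_k+\tfrac12\Gamma_{s+1}\bar\sigma_{s+1}$. That is also its value at the start of epoch $s+1$, so the definition is consistent across epochs.

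Let $\tau\le K$ be the first index $k$ at which the algorithm has terminated or $T_k>50dS$. Fix $k<\tau$ with $k\in I_s$, and let $\phi^k=v^k+\tfrac14p^k$. By Lemma~\ref{lem:inside}, $U\subseteq X_{k+1}$. Hence Lemma~\ref{lem:gain} gives
\[
\KL_{k+1}-\KL_k=\int\phi^k\,d\pi_*+\ln\int_{X_{k+1}}e^{-\phi^k}d\pi_k\le\int\big(v^k-v^k(x^k)+\tfrac14p^k\big)\,d\pi_*-5\eta^2\mathbf1\{v^k\ne0\}.
\]
Write $\Delta_k=f(x^k)-f(x^*)$. By \eqref{eq:init},
\[
\int\langle\nabla f(x^k),u-x^k\rangle\,d\pi_*(u)=\int f\,d\pi_*-f(x^k)-\beta_k\le2G\delta-\Delta_k-\beta_k.
\]
Taking $\EE_k$ and applying \eqref{eq:A1} and \eqref{eq:A2}, we obtain
\[
\EE_k[\KL_{k+1}]-\KL_k\le\gamma_k\big(-\tfrac34\Delta_k-\beta_k+\tfrac12\bar\sigma_s+2G\delta+\tfrac54D_s\big)-2\eta^2\chi_k.
\]
The other two terms of $T_k$ change by $\gamma_k(\beta_k-\tfrac12\bar\sigma_s)$. Therefore
\begin{equation}
\EE_k[T_{k+1}]\le T_k-\tfrac34\gamma_k\Delta_k-2\eta^2\chi_k+\gamma_k\big(2G\delta+\tfrac54D_s\big). \label{eq:drift}
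\end{equation}
Consider the nonnegative random variable
\[
Z=T_\tau+\tfrac34\sum_{k<\tau}\gamma_k\Delta_k+2\eta^2\sum_{k<\tau}\chi_k.
\]
We sum \eqref{eq:drift} up to the bounded stopping time $\tau$. The stepsizes of epoch $s$ add up to at most $\Gamma_s$, and $2G\delta\sum_{s<S}\Gamma_s\le1$. Using \eqref{eq:init} and $\EE[\Gamma_sD_s]\le1$, we get
\[
\EE[Z]\le T_0+1+\tfrac54S\le d(S+1)\ln2+2+\tfrac54S\le5dS.
\]
By Markov's inequality, $Z\le50dS$ with probability at least $9/10$. Consider this event. Since $T_\tau\le50dS$, the index $\tau$ is the termination time. At most $S$ iterations have $\gamma_k=b_k$, and all others have $\chi_k\ge1/8$. Hence $\tau\le S+200\,dS/\eta^2<K$. All $S$ epochs are therefore completed, and $\sum_{k<\tau}\gamma_k=(2^S-1)/G\ge2^{S-1}/G$. By convexity,
\[
f(\overline x)-f(x^*)\le\frac{\sum_{k<\tau}\gamma_k\Delta_k}{\sum_{k<\tau}\gamma_k}\le\tfrac43\cdot50dS\cdot G\,2^{1-S}\le134\,dSG\,2^{-S}.
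\]

\section{Missing Proofs from Sections~\ref{sec:sampling} and \ref{sec:ec}}
\subsection{Proof of Proposition~\ref{prop:sampling}}
\emph{Probabilities.} Both conditions in \eqref{eq:test} hold for all small $\gamma$, so $\gamma_k$ exists. They imply that the server's probabilities sum to at most one. The probabilities of a called worker sum to $4\gamma_kr_i^k/(\eta c_i)\le1$. Overall, $a_{ij}^k$ is selected with probability $\gamma_k\|a_{ij}^k\|_k/(\eta nm)$. Consequently,
\begin{equation}
\EE_k[\tilde v^k]=\gamma_k\Big(a_0^k+\tfrac1{nm}\sum_{i,j}a_{ij}^k\Big),\qquad\EE_k\big[[\theta_k\tilde v^k]_+\big]=\gamma_k\Big([-a_0^k]_++\tfrac1{nm}\sum_{i,j}[a_{ij}^k]_+\Big). \label{eq:means}
\end{equation}
Some function is selected with probability $\tfrac{\gamma_k}\eta\big(r_0^k+\tfrac1n\sum_ir_i^k\big)$. If $\gamma_k<b_k$, then \eqref{eq:test} fails at $2\gamma_k$, so either $\gamma_kr_0^k>\eta/4$ or $\sum_i8\gamma_kr_i^k/\eta>n$. In both cases this probability is at least $1/8$.

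\emph{Rounding.} By \eqref{eq:round} and \eqref{eq:message}, $\|v^k-\tilde v^k\|_k\le\eta^2/(2B)\le\eta/2$. Hence $v^k\ne0$ exactly when a function is selected, and then $\eta/2\le\|v^k\|_k\le2\eta$. Every affine $a$ satisfies $|a(u)|\le\sqrt{1+B^2}\,\|a\|_k\le2B\|a\|_k$ on $X_{k+1}$. Thus
\begin{equation}
|v^k(u)-\tilde v^k(u)|\le\eta^2\mathbf1\{v^k\ne0\}\qquad\text{for all }u\in X_{k+1}, \label{eq:rounderr}
\end{equation}
including $u=x^k$. The requirement $\theta_kv^k(x^k)\ge0$ holds because $a_0^k(x^k)=0$, $a_{ij}^k(x^k)\ge0$, and $\cC$ preserves nonnegativity.

\emph{The two inequalities.} Let $e=\nabla h^s-\hat g^s$ and $u\in X_{k+1}$. Both $u$ and $x^k$ lie in $X_{k_s}$, so $|\langle e,u-x^k\rangle|\le D_s$. The average of the $a_{ij}^k$ is $\ell^k-h^s$. By \eqref{eq:means}, $\EE_k[\tilde v^k]$ therefore has gradient $\gamma_k(\nabla f(x^k)-e)$. Together with \eqref{eq:rounderr}, this gives \eqref{eq:A1}.

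Next, \eqref{eq:convex} gives $\tfrac1{nm}\sum_{i,j}[a_{ij}^k(u)]_+\le\sigma_s(u)$. Since $h^s(x^k)\le f(x^k)$ and $h^s(u)\ge f(x^*)-\sigma_s(u)$, we also have
\[
-a_0^k(u)=h^s(x^k)-h^s(u)+\langle e,u-x^k\rangle\le f(x^k)-f(x^*)+\sigma_s(u)+D_s.
\]
The right-hand side is nonnegative, so it bounds $[-a_0^k(u)]_+$. Now \eqref{eq:A2} follows from \eqref{eq:means} and \eqref{eq:rounderr}.

\emph{Cost.} The set $J$ takes $\cO(q\log(2d))$ bits. The vector in \eqref{eq:message} has at most $q+1$ entries of magnitude at most $1+\eta/\omega$, so it takes $\cO(q\log(dS))$ bits.

For the polling we need a bound on $r_i^k$. The difference of the tangents of $f_{ij}$ at $x$ and at $y$ is nonnegative at $x$ and nonpositive at $y$. It therefore vanishes somewhere in $X$, and its absolute value on $X$ is at most $2\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|_1$. The function $h_{ij}^s$ is an average of tangents whose points and weights do not depend on $j$. Thus \eqref{eq:G} gives $\tfrac1m\sum_j\max_X|a_{ij}^k|\le4G$, and Lemma~\ref{lem:moments} gives $r_i^k\le8G$. The numbers $4b_kr_i^k/\eta$ are then at most $2^{\bar l}$ for some $\bar l=\cO(S)$. The server checks the first condition of \eqref{eq:test} itself. Lemma~\ref{lem:poll} handles the second condition and supplies the $c_i$, using $\cO(n+\log(2n)\log S)$ bits in expectation.

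\subsection{Proof of Proposition~\ref{prop:ec}}
\emph{Accuracy.} Summing \eqref{eq:ec2} over the epochs gives $\nabla h^s-\hat g^s=e^{s+1}$, where $e^{s+1}=\tfrac1n\sum_ie_i^{s+1}$. Up to sign, $\lambda_s^{-1}P_s^{-1/2}e_i^{s+1}$ is the rounding error in \eqref{eq:ec1}. Given the past, these errors are independent and centered, and their norms are at most $\sqrt d$. Hence, conditionally on any history that reaches epoch $s$,
\begin{equation}
\|e_i^{s+1}\|_{P_s^{-1}}\le\lambda_s\sqrt d,\qquad\EE\|e^{s+1}\|_{P_s^{-1}}\le\lambda_s\sqrt{d/n}. \label{eq:err}
\end{equation}
The sets $X_k$ are nested, $k_s\le K-1$, and $d\le B^2$. So all $x,y\in X_{k_s}$ satisfy
\[
\|x-y\|_{P_s}^2=\|x-y\|^2+\sum_{k<k_s}\|x-y\|_{\Sigma_k^{-1}}^2\le4d+4k_sB^2\le4KB^2.
\]
It follows that $\EE[\Gamma_sD_s]\le\Gamma_s\cdot2B\sqrt K\cdot\lambda_s\sqrt{d/n}=1$.

\emph{Cost.} For $s\ge1$, the definition of $h_{ij}^s$ gives
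\[
g_i^s=\tfrac1{\Gamma_{s-1}}\sum_{k\in I_{s-1}}\tfrac{\gamma_k}m\sum_{j=1}^m\nabla a_{ij}^k.
\]
For $k<k_s$ we have $P_s^{-1}\preceq\Sigma_k$, so $\|\nabla a_{ij}^k\|_{P_s^{-1}}\le\|a_{ij}^k\|_k$. By \eqref{eq:test}, $\tfrac{\gamma_k}n\sum_ir_i^k\le\eta/2$. Therefore
\[
\tfrac1n\sum_{i=1}^n\|g_i^s\|_{P_s^{-1}}\le\tfrac{K\eta}{2\Gamma_{s-1}}\le\tfrac K{\Gamma_s}.
\]
The bound $K/\Gamma_s$ also holds for $s=0$, since $P_0=I$ and $\|g_i^0\|\le G=1/\Gamma_0$. Next, $P_s\succeq P_{s-1}$ and $\lambda_{s-1}=2\lambda_s$, so \eqref{eq:err} gives $\|e_i^s\|_{P_s^{-1}}\le2\lambda_s\sqrt d$. Hence $\|z_i^s\|\le3\sqrt d+\lambda_s^{-1}\|g_i^s\|_{P_s^{-1}}$. The average magnitude of the $nd$ transmitted integers is thus
\[
\tfrac1{nd}\sum_{i=1}^n\|z_i^s\|_1\le3+\frac{K}{\Gamma_s\lambda_s\sqrt d}=3+\frac{2BK^{3/2}}{\sqrt n}=3+\cO\big(\sqrt{d^7S^5/n}\big).
\]
The claimed bound follows from the concavity of $t\mapsto\log(2+t)$.

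\subsection{Proof of Theorem~\ref{thm:main}}
Propositions~\ref{prop:sampling} and \ref{prop:ec} verify the assumptions of Corollary~\ref{cor:S}, which gives the accuracy. Put $\Lambda=\log(2+d^7S^5/n)$. There are at most $S$ epochs and $K=\cO(dS)$ iterations, so the expected number of bits is
\[
\cO\Big(ndS\Lambda+dS\big(n+\log(2n)\log S+q\log(dS)\big)\Big).
\]
If $n\le S$, then $\Lambda\ge\log S$. If $n>S$, then $\log(2n)\log S\le\log^2(2n)=\cO(n)$. In both cases $\log(2n)\log S=\cO(n\Lambda)$, which proves \eqref{eq:main}. The first special case follows from $\Lambda=\cO(\log(dS))$. In the second, $\Lambda=\cO(1)$ and $q\log(dS)=\cO(n)$.

\section{Missing Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Proposition~\ref{prop:lower}}
Draw $y_1,\ldots,y_n$ independently and uniformly from $[0,1]^d$. We can fix the randomness of the protocol so that it succeeds with probability at least $3/4$ over these inputs. There are at most $2^N$ transcripts. Each determines an output $x$, and the inputs that produce it form a product set $A_1\times\cdots\times A_n$.

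We have $f(x)-f(x^*)=\tfrac G{4d}\|x-\tfrac1n\sum_iy_i\|^2$. Success thus requires $\sum_iy_i$ to lie in the ball of radius $2n\sqrt{d\varepsilon/G}$ about $nx$. This ball has volume at most $V=(8\pi e\,n^2\varepsilon/G)^{d/2}$.

The product sets of volume at most $2^{-N-2}$ have total probability at most $1/4$. Every other product set has a side $A_i$ of volume at least $2^{-(N+2)/n}$. Given the transcript and the other inputs, $y_i$ is uniform on $A_i$. The conditional probability of success is therefore at most $V2^{(N+2)/n}$. Hence $3/4\le1/4+V2^{(N+2)/n}$, that is,
\[
N\ge\tfrac{nd}2\log_2\tfrac G{8\pi e\,n^2\varepsilon}-n-2.
\]
It remains to note that $n+2\le\tfrac{nd}2\log_264$ and $64\cdot8\pi e<5000$.

\subsection{Proof of Corollary~\ref{cor:tight}}
Take a protocol with expected cost $N$ and success probability $9/10$, and stop it before it exceeds $10N$ bits. It still succeeds with probability at least $4/5$, so Proposition~\ref{prop:lower} applies. The assumption on $\varepsilon$ gives $G/(5000\,n^2\varepsilon)\ge\sqrt{dG/\varepsilon}$ and $S=\Theta(\log(G/\varepsilon))$. Thus $N^*=\Omega(ndS)$. The upper bounds are those of Theorem~\ref{thm:main}.

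\section{Auxiliary Results}
We use a standard consequence of Borell's lemma (see \cite[Section~2.4]{BGVV}). There is a universal $c_0\ge1$ such that every real random variable $Y$ with a log-concave law and $\EE|Y|>0$ satisfies
\begin{equation}
\EE\exp\big(|Y|/(c_0\EE|Y|)\big)\le2. \label{eq:borell}
\end{equation}
Affine images of log-concave distributions are log-concave.

\begin{lemma}\label{lem:moments}
Let $c=3c_0$, and let $(x^k,\Sigma_k)$ be accurate for $\pi_k$. Then every nonzero affine function $a$ satisfies
\[
\tfrac12\|a\|_k\le\Big(\int a^2\,d\pi_k\Big)^{1/2}\le2\|a\|_k,\qquad\int|a|\,d\pi_k\ge\tfrac{\|a\|_k}c,\qquad\int\exp\Big(\tfrac{|a|}{c\|a\|_k}\Big)d\pi_k\le2.
\]
\end{lemma}
\begin{proof}
Let $Y=a(x)$ with $x\sim\pi_k$. By Definition~\ref{def:pair}, $(a(x^k)^2+\mathrm{Var}\,Y)^{1/2}$ lies between $\|a\|_k/\sqrt2$ and $\sqrt2\,\|a\|_k$. It differs from $(\EE Y^2)^{1/2}$ by at most $|\EE Y-a(x^k)|\le\eta\|a\|_k\le\|a\|_k/8$. This proves the first claim. By \eqref{eq:borell} and $e^y\ge1+y^2/2$ for $y\ge0$, we have $\EE Y^2\le2c_0^2(\EE|Y|)^2$, which gives the second claim. The third follows from \eqref{eq:borell} and $\EE|Y|\le2\|a\|_k$.
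\end{proof}

The last lemma uses the random priorities of \cite{DLT} to guess the right scale.

\begin{lemma}\label{lem:poll}
Suppose that worker $i$ holds $\rho_i\in[0,2^{\bar l}]$, where $\bar l\ge2$ is a known integer. Let $l_*$ be the smallest integer $l\ge0$ with $\sum_i\lceil2^{-l}\rho_i\rceil\le2n$. The server can find $l_*$ using $\cO(n+\log(2n)\log\bar l)$ bits in expectation. For any $l\ge l_*$, it can learn all the numbers $\lceil2^{-l}\rho_i\rceil$ using $\cO(n)$ more bits.
\end{lemma}
\begin{proof}
To test a value $l$, the workers send $\lceil2^{-l}\rho_i\rceil$ in unary, one after another, and stop once the total exceeds $2n$. This takes at most $3n+1$ bits and proves the last claim.

Let $\rho=\sum_i\rho_i$, and let $\psi(z)$ be the projection of $\log_2(z/n)$ onto $[0,\bar l]$, with $\psi(0)=0$. The test passes if $2^{-l}\rho\le n$ and fails if $2^{-l}\rho>2n$. Hence $|l_*-\psi(\rho)|\le1$.

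Worker $i$ draws $\xi_i$ uniformly from $(0,1]$ and computes $t_i=\lceil\psi(\rho_i/\xi_i)\rceil$. The server polls the workers in a uniformly random order. Each worker uses one bit to say whether its value exceeds all earlier ones, and sends the value if it does. The $j$-th worker polled does so with probability at most $1/j$. Thus $t=\max_it_i$ is found with $\cO(n+\log(2n)\log\bar l)$ bits in expectation.

If $\rho=0$, then $t=l_*=0$. Otherwise put $M=\max_i\rho_i/\xi_i$. For $z\ge1$,
\[
\PP\{M>z\rho\}\le\tfrac1z,\qquad\PP\{M<\rho/z\}=\prod_{i=1}^n[1-z\rho_i/\rho]_+\le e^{-z}.
\]
Hence $\EE|t-l_*|\le2+\EE|\log_2(M/\rho)|=\cO(1)$. The test is monotone in $l$, so moving from $t$ in unit steps locates $l_*$ after at most $|t-l_*|+2$ tests.
\end{proof}

\end{document}
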